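# The Efficiency Cost of Simple Instrument Spaces for Kernel Maximum Moment Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel maximum moment restriction (KMMR) estimators require a choice of instrument space. One proposal is to take the identifiable space of least effective dimension. We ask how much efficiency this costs in polynomial instrumental variable regression with $c$ parameters. For every smooth, increasing, non-affine first stage, the smallest identifying polynomial space needs $e^{(\Gamma+o(1))c}$ times as many observations as an efficient estimator, where $\Gamma>0$ is a minimal logarithmic energy. For analytic first stages, we find the exact number of polynomial instruments per parameter at which this loss disappears. Gaussian kernels have the same exponent $\Gamma$ when their effective dimension is $o(c^{1/4})$. They avoid exponential loss for all first stages if and only if it grows faster than $c^{1/4}$. In contrast, the loss factor of a Laplacian kernel tends to one at every fixed effective dimension, without any optimal weighting.

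## 1 Introduction

Instrumental variable (IV) regression imposes a conditional moment restriction, which an estimator must convert into unconditional ones. KMMR does this by maximizing the moment over the unit ball of a reproducing kernel Hilbert space (RKHS), called the instrument space [1, 2]. The objective has a closed form and needs no estimated weighting operator. The user must still choose the kernel.

Zhang et al. [1] propose the *least identifiable instrument space* (LIIS): among the candidates that identify the parameter, take one of least effective dimension. Their experiments fit polynomial models with polynomial and Gaussian kernels. There the LIIS is the polynomial space of the same degree as the model.

Identification does not say how much information an instrument space retains. With a linear first stage and homoskedastic errors, this LIIS contains the optimal instruments and loses nothing. What does it lose when the first stage is curved? Does a Gaussian RKHS, with its infinitely many instruments, recover the loss?

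**Our contributions.** We measure the loss by the factor $L_c$ by which the sample must grow to match the confidence-region volume of an efficient estimator. We study all three kernel families that appear in [1]. For an increasing, non-affine first stage $g$, the results are as follows, with $\mathrm E_k$ denoting the effective dimension.

| Instrument space | $L_c$ as $c\to\infty$ |
|---|---|
| Polynomials, dimension $c$ | $e^{(\Gamma(g)+o(1))c}$, with $\Gamma(g)>0$ |
| Polynomials, dimension $Kc$, $K<\kappa(g)$, any weighting | at least exponential |
| Polynomials, dimension $Kc$, $K>\kappa(g)$, optimal weighting, analytic $g$ | $1+o(1)$ |
| Gaussian, $\mathrm E_k\ll c^{1/4}$ | $e^{(\Gamma(g)+o(1))c}$ |
| Gaussian, $\mathrm E_k\gg c^{1/4}$ | $e^{o(c)}$ |
| Laplacian, any fixed $\mathrm E_k>1$ | $1+o(1)$ |

The constants $\Gamma(g)$ and $\kappa(g)$ depend only on $g$. The distribution of the instrument and the heteroskedasticity of the errors do not affect them.

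## 2 Preliminaries

### 2.1 Instrumental variable (IV) regression

We observe $n$ independent copies of $(X,Y,Z)$, where $Z\in[-1,1]$ and
$$Y=\theta_0^\top\psi(X)+\varepsilon,\qquad \psi(x)=(1,x,\dots,x^{c-1})^\top,\qquad \mathbb E[\varepsilon\mid Z]=0 .$$
Write $s(z)=\mathbb E[\varepsilon^2\mid Z=z]$ and $D(z)=\mathbb E[\psi(X)\mid Z=z]$. The IV estimator based on a vector $h(Z)$ of $c$ instruments has asymptotic covariance
$$V(h)=\mathbb E[hD^\top]^{-1}\,\mathbb E[s\,hh^\top]\,\mathbb E[Dh^\top]^{-1}.$$
The efficiency bound is $V_*=\mathbb E[DD^\top/s]^{-1}\preceq V(h)$, attained at $h=D/s$ [3]. We write $\mathcal P_d$ for the polynomials of degree less than $d$.

### 2.2 Kernel maximum moment restriction (KMMR)

Let $k$ be a continuous positive semidefinite kernel with RKHS $\mathcal H$. The KMMR estimator $\hat\theta$ minimizes
$$\Big\|\frac1n\sum_{i}\big(Y_i-\theta^\top\psi(X_i)\big)\,k(Z_i,\cdot)\Big\|_{\mathcal H}^2 .$$
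Put $h_k(z)=\mathbb E[k(z,Z)D(Z)]$ and $F=\mathbb E[h_kD^\top]$. The space $\mathcal H$ is identifiable exactly when $F$ is invertible. In that case
$$\sqrt n(\hat\theta-\theta_0)\Rightarrow \mathcal N\big(0,V(h_k)\big).$$
This follows from the normal equations, because $n^{-1}\sum_i\psi(X_i)k(Z_i,\cdot)\to h_k$ in $\mathcal H^c$ and $n^{-1/2}\sum_i\varepsilon_ik(Z_i,\cdot)$ is bounded in probability; see also [2].

The effective dimension used in [1] is $\mathrm E_k=\sum_j\lambda_j/(\sum_j\lambda_j^2)^{1/2}$, where $\lambda_j$ are the Mercer eigenvalues. If $k(z,z)=1$, then
$$\mathrm E_k^{-2}=\mathbb E\,k(Z,Z')^2, \tag{1}$$
with $Z'$ an independent copy of $Z$.

## 3 Sample inflation factor (SIF)

We hold the law of $(X,Z,\varepsilon)$ fixed and let the number of parameters grow. All statements concern asymptotic covariances, so $n\to\infty$ is taken before $c\to\infty$.

**Assumption 1 (Design).** $Z$ has a density $p$. Both $p$ and $s$ are continuous and positive on $[-1,1]$.

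**Assumption 2 (First stage).** $X$ has all moments, and $\mathbb E[X^j\mid Z]$ is a polynomial of exact degree $j$ in $g(Z)$ for every $j$. The function $g$ is $C^1$ with $g'>0$ on $[-1,1]$.

Assumption 2 covers additive first stages $X=g(Z)+U$, with $U$ independent of $Z$ and having all moments. The confounder $U$ may be correlated with $\varepsilon$. After an affine change we take $g(\pm1)=\pm1$, so an affine first stage becomes the identity. Both assumptions hold throughout unless stated otherwise.

**Definition 1 (Sample inflation factor).** The SIF of $h$ is
$$L(h)=\big(\det V(h)/\det V_*\big)^{1/c}\ \ge 1,$$
with $L(h)=\infty$ if $\mathbb E[hD^\top]$ is singular. For a kernel we write $L_c(k)=L(h_k)$.

The SIF does not depend on how the model is parametrized. Some linear contrast of $\theta$ has its variance inflated by at least $L(h)$. The same holds for the projected mean squared error of [4], weighted by $1/s$: its asymptotic ratio to the efficient value is $\operatorname{tr}(V_*^{-1}V(h))/c\ge L(h)$.

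**Two constants of the first stage.** Let $\omega(dz)=dz/(\pi\sqrt{1-z^2})$ be the arcsine law and $T_j$ the Chebyshev polynomials. For a probability measure $\mu$ on $[-1,1]$, define
$$I(\mu)=\iint\log\frac1{2|x-y|}\,\mu(dx)\mu(dy)=\sum_{j\ge1}\frac2j\Big(\int T_j\,d\mu\Big)^2. \tag{2}$$
The second equality is the standard Chebyshev expansion of logarithmic energy [5]. It shows that $I$ is convex, weakly lower semicontinuous, nonnegative, and zero only at $\omega$.

With $g_*\mu$ the image of $\mu$ under $g$, set
$$\Gamma(g)=\min_\mu\big\{I(\mu)+I(g_*\mu)\big\},$$
$$\kappa(g)=\max_{[-1,1]}\nu_g,\qquad \nu_g(z)=g'(z)\sqrt{\frac{1-z^2}{1-g(z)^2}} .$$
The function $\nu_g$ extends continuously to the endpoints. It is the density of $(g^{-1})_*\omega$ with respect to $\omega$. Hence $\kappa(g)\ge1$, with equality only for the identity.

## 4 The SIF of three kernel families

### 4.1 Family 1: polynomial kernels

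Let $k_{\rm P}(z,z')=(zz'+\alpha)^{c-1}$ with $\alpha>0$. Its RKHS is $\mathcal P_c$, and no space of smaller dimension can identify $c$ parameters.

**Theorem 1 (Loss of the minimal polynomial space).** *The kernel $k_{\rm P}$ is identifiable for every $c$, and*
$$\lim_{c\to\infty}\frac1c\log L_c(k_{\rm P})=\Gamma(g).$$
*Moreover, $\Gamma(g)>0$ unless $g$ is the identity.*

*If $g$ is only assumed to be a Lipschitz map of $[-1,1]$ onto itself, then $\liminf c^{-1}\log L_c(k_{\rm P})\ge\Gamma(g)$, and $\Gamma(g)>0$ unless $g_*\omega=\omega$.*

Efficiency therefore requires more polynomial instruments than identification does. The next theorem says how many more. Let $k_d^{\rm opt}$ be the reproducing kernel of $\mathcal P_d$ for the inner product $\mathbb E[s\,uv]$. KMMR with this kernel is the optimally weighted generalized method of moments (GMM) on $\mathcal P_d$.

**Theorem 2 (Instruments per parameter).** *Fix $K\ge1$ and let $d=\lceil Kc\rceil$.*

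*(i) If $K<\kappa(g)$, there is $\gamma>0$ such that, for all large $c$, every $h$ with entries in $\mathcal P_d$ has $L(h)\ge e^{\gamma c}$. In particular, this bound holds for every kernel whose RKHS lies in $\mathcal P_d$.*

*(ii) If $K>\kappa(g)$ and $g$ is real-analytic on $[-1,1]$, then $V(h_{k_d^{\rm opt}})\preceq(1+o(1))V_*$.*

### 4.2 Family 2: Gaussian kernels

Let $k_\sigma(z,z')=\exp(-(z-z')^2/2\sigma^2)$. By (1) and Assumption 1, its effective dimension decreases to $1$ as $\sigma\to\infty$, and
$$\mathrm E_{k_\sigma}^4\asymp 1+\sigma^{-2}. \tag{3}$$
Within this family, the LIIS principle thus favors wide kernels.

**Theorem 3 (Loss of Gaussian spaces).**

*(i) For every $c$, every $\sigma>0$ and every first stage,*
$$e^{-4/\sigma^2}\le \frac{L_c(k_\sigma)}{L_c(k_{\rm P})}\le e^{4/\sigma^2}.$$

*(ii) If the bandwidths $\sigma_c$ satisfy $\mathrm E_{k_{\sigma_c}}=o(c^{1/4})$, then $c^{-1}\log L_c(k_{\sigma_c})\to\Gamma(g)$.*

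*(iii) We have $L_c(k_{\sigma_c})=e^{o(c)}$ for every $g$ allowed by Assumption 2 if and only if $\mathrm E_{k_{\sigma_c}}/c^{1/4}\to\infty$.*

By (i), an entire Gaussian RKHS improves on just-identified polynomial IV by at most a constant factor. That constant does not depend on the number of parameters.

### 4.3 Family 3: Laplacian kernels

**Theorem 4 (Efficiency of Laplacian spaces).** *Let $k(z,z')=\exp(-|z-z'|/\sigma)$ for any fixed $\sigma>0$. Then $L_c(k)\to1$. In addition, $V(h_k)\preceq Cc^4V_*$ for a constant $C$ independent of $c$.*

The kernel uses no knowledge of $g$, $p$ or $s$. The first assertion concerns the geometric mean of the variance inflations. The second shows that no single contrast suffers more than polynomial inflation.

**Remark 1.** By (1), both the Gaussian and the Laplacian families take every effective dimension in $(1,\infty)$. So, for any $E>1$ and any non-affine $g$ in Assumption 2, there are two identifiable spaces of effective dimension $E$ whose SIFs are $e^{(\Gamma(g)+o(1))c}$ and $1+o(1)$. Identifiability and effective dimension together cannot distinguish them.

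## 5 Related work

Fixed-kernel estimators of conditional moment models are studied in [2, 6, 7, 8]. They are generally inefficient. The established remedies are an estimated weighting operator [9] or a vanishing bandwidth with reweighting [7]. Tsyawo [10] shows that product kernels become nearly constant when the instrument has many coordinates. Our effect is different, since it occurs with a scalar instrument. To our knowledge, the growth of the efficiency loss with the number of parameters has not been determined before.

The determinant ratio is a classical measure of efficiency. Bloomfield and Watson [11] bound it over all designs in terms of eigenvalue ratios, which gives no finite bound for a compact kernel operator of infinite rank. Hall et al. [12] use log-determinants and canonical correlations for moment selection. Sieve IV theory [13] takes the number of instruments proportional to the number of parameters and assumes that the instruments approximate the first stages well. For polynomial sieves, Theorem 2 gives the critical proportion. Its first part is analogous to Landau's density condition for sampling [14].

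Flat Gaussian kernels are known to behave like polynomials for a fixed number of points [15, 16]. Theorem 3(i) is a comparison that is uniform in $c$. Platte and Driscoll [17] use potential theory to study the Runge phenomenon in Gaussian interpolation. The unitary integral in our proof was used for total positivity in [18] and for Gaussian interpolation in [19]. A related contrast between Gaussian and Laplacian kernels occurs in ridgeless regression [20].

The integrals behind Theorem 1 are partition functions of biorthogonal ensembles [21]. Their asymptotics, stated in Lemma 2, are known [22, 23], and we include a proof only for completeness. Our contribution is their connection to IV efficiency and the four theorems above.

## 6 Examples

### 6.1 A saturating first stage

Let $g(z)=(z+a)/(1+az)$, with $a=2r/(1+r^2)$ and $0<r<1$. Then $g(x)-g(y)=(x-y)\sqrt{g'(x)g'(y)}$ and
$$\log g'=2\log(1-r^2)+4\sum_{j\ge1}\frac{(-r)^j}{j}T_j .$$
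Writing $t_j=\int T_j\,d\mu$, formula (2) gives
$$I(\mu)+I(g_*\mu)=\sum_{j\ge1}\frac4j\big(t_j^2-(-r)^jt_j\big)-2\log(1-r^2).$$
The minimum is at $t_j=(-r)^j/2$. It is attained by the measure with density $1+\sum_{j\ge1}(-r)^jT_j\ge\frac12$ with respect to $\omega$. Also $\nu_g=\sqrt{g'}$. Therefore
$$\Gamma(g)=\log\frac1{1-r^2},\qquad \kappa(g)=\frac{1+r}{1-r}. \tag{4}$$

For $a=0.8$, the minimal polynomial space and every fixed Gaussian kernel have SIF $(4/3)^{c+o(c)}$. The threshold for optimally weighted GMM is three polynomial instruments per parameter.

### 6.2 The scalar-instrument designs of Zhang et al.

In the linear design of [1], $g$ is affine and the errors are homoskedastic. Hence $L_c(k_{\rm P})=1$. This is the only increasing first stage that escapes the exponential loss of Theorem 1.

Their nonlinear design, rescaled to $[-1,1]$, has $g(z)=\sin3z$. Here $\int T_2(g)\,d\omega=-J_0(6)\ne0$, where $J_0$ is the Bessel function. Thus $g_*\omega\ne\omega$, and the last part of Theorem 1 shows that $L_c(k_{\rm P})$ grows at least exponentially.

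## 7 Conclusions

An instrument space can identify a model while using an exponentially small fraction of the available information. This happens to the minimal polynomial space and to Gaussian spaces of low effective dimension whenever the increasing first stage is curved. It does not happen to Laplacian spaces of the same effective dimension.

Our results concern first-order variance in polynomial models with a scalar instrument. They do not cover finite-sample bias, which can favor small spaces. We have not determined the exact exponent in the window $\mathrm E_k\asymp c^{1/4}$.

## References

[1] R. Zhang, K. Muandet, B. Schölkopf, M. Imaizumi. Instrument space selection for kernel maximum moment restriction. arXiv:2106.03340.

[2] R. Zhang, M. Imaizumi, B. Schölkopf, K. Muandet. Instrumental variable regression via kernel maximum moment loss. arXiv:2010.07684.

[3] G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*, 1987.

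[4] N. Dikkala, G. Lewis, L. Mackey, V. Syrgkanis. Minimax estimation of conditional moment models. *NeurIPS*, 2020.

[5] S. Garoufalidis, I. Popescu. Analyticity of the planar limit of a matrix model. *Ann. Henri Poincaré*, 2013.

[6] M. Domínguez, I. Lobato. Consistent estimation of models defined by conditional moment restrictions. *Econometrica*, 2004.

[7] P. Lavergne, V. Patilea. Smooth minimum distance estimation and testing with conditional estimating equations. *J. Econometrics*, 2013.

[8] Y. Li, H. Lu, X. Song. Kernel minimum distance estimation and testing with conditional moment restrictions: a unified framework. arXiv:2607.16605.

[9] M. Carrasco, J.-P. Florens. Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, 2000.

[10] E. Tsyawo. Feasible IV regression without excluded instruments. arXiv:2103.09621.

[11] P. Bloomfield, G. Watson. The inefficiency of least squares. *Biometrika*, 1975.

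[12] A. Hall, A. Inoue, K. Jana, C. Shin. Information in generalized method of moments estimation and entropy-based moment selection. *J. Econometrics*, 2007.

[13] X. Chen, T. Christensen. Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quantitative Economics*, 2018.

[14] H. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 1967.

[15] T. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 2002.

[16] S. Barthelmé, K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 2021.

[17] R. Platte, T. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.*, 2005.

[18] K. Gross, D. Richards. Total positivity, spherical series, and hypergeometric functions of matrix argument. *J. Approx. Theory*, 1989.

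[19] D. Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. *J. Approx. Theory*, 2013.

[20] N. Mallinar et al. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.

[21] A. Borodin. Biorthogonal ensembles. *Nuclear Phys. B*, 1999.

[22] G. Ben Arous, A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Related Fields*, 1997.

[23] T. Bloom, N. Levenberg, V. Totik, F. Wielonsky. Modified logarithmic potential theory and applications. *IMRN*, 2017.

[24] C. Itzykson, J.-B. Zuber. The planar approximation II. *J. Math. Phys.*, 1980.

[25] S. Karlin, J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 1959.

## Appendix A: A Determinantal Form of the SIF

After a linear reparametrization, assume $D=(1,g,\dots,g^{c-1})^\top$. Let $S_c=\{-1\le z_1<\dots<z_c\le1\}$. For a $c$-vector of functions $h$ and a scalar function $w$, define on $S_c$
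$$[h](z)=\det\big(h_j(z_i)\big),\qquad \Pi_w(z)=\prod_iw(z_i),\qquad \Delta(z)=\prod_{i<j}(z_j-z_i).$$
Then $[D]=\Delta_g$, where $\Delta_g(z)=\Delta(g(z_1),\dots,g(z_c))>0$.

Andréief's identity, the continuous Cauchy–Binet formula, states that for any finite measure $m$,
$$\det\int h\tilde h^\top dm=\int_{S_c}[h][\tilde h]\,dm^{\otimes c}.$$

Write $\cos(A,B)=\langle A,B\rangle/(\|A\|\|B\|)$ in $L^2(S_c,dz)$. Applying Andréief's identity to orthonormal bases shows that $|\cos([h],[\tilde h])|$ is the product of the cosines of the principal angles between the two spans in $L^2[-1,1]$.

If $A,B\ge0$ and $W>0$ satisfies $\sup W\le M\inf W$, then
$$M^{-1}\cos(A,B)\le\cos(AW,B)\le M\cos(A,B). \tag{5}$$
In particular, a factor $\Pi_w$, with $w$ fixed, positive and continuous, changes such a cosine by $e^{O(c)}$.

**Lemma 1.** *$L(h)=\rho(h)^{-2/c}$, where*
$$\rho(h)=\big|\cos\big([h]\,\Pi_{\sqrt{ps}},\ \Delta_g\,\Pi_{\sqrt{p/s}}\big)\big|.$$

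**Lemma 2.** *For continuous $\phi$ and continuous $g:[-1,1]\to[-1,1]$,*
$$\limsup_{c\to\infty}\frac1{c^2}\log\int_{S_c}|\Delta\Delta_g|\,e^{c\sum_i\phi(z_i)}dz\le-\log2+\max_\mu\Big\{\int\phi\,d\mu-\frac{I(\mu)+I(g_*\mu)}2\Big\}.$$
*If $g$ is $C^1$ with $g'>0$, the limit exists and equality holds.*

For linearly independent $h$, let $Q_h$ be the probability measure on $S_c$ with density proportional to $[h]^2$.

**Lemma 3.** *Let $K\ge1$ and $\limsup d_c/c\le K$. For every continuous $\phi\ge0$ and every $\epsilon>0$, there is $\gamma>0$ such that, for all large $c$ and all linearly independent $h$ with entries in $\mathcal P_{d_c}$,*
$$Q_h\Big(\frac1c\sum_i\phi(z_i)>K\int\phi\,d\omega+\epsilon\Big)\le e^{-\gamma c^2}.$$
*If $K=1$, then for continuous $\phi$ of any sign, a bound of the same form holds for the event $|c^{-1}\sum_i\phi(z_i)-\int\phi\,d\omega|>\epsilon$.*

## Appendix B: Proofs

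### B.1 Proof of Lemma 1

By definition,
$$L(h)^c=\frac{\det\mathbb E[s\,hh^\top]\,\det\mathbb E[DD^\top/s]}{(\det\mathbb E[hD^\top])^2}.$$
Apply Andréief's identity to each determinant. ∎

### B.2 Proof of Lemma 2

Call the integral $J_c$. Put
$$\ell(x,y)=\tfrac12\log|x-y|+\tfrac12\log|g(x)-g(y)|,\qquad \Phi(\mu)=\iint\ell\,d\mu\,d\mu+\int\phi\,d\mu.$$
The claimed bound is $\max\Phi$.

*Upper bound.* Define $\Phi_M$ by replacing $\ell$ with the continuous function $\max(\ell,-M)$. If $\mu_z$ is the empirical measure of $z$, the logarithm of the integrand is at most $c^2\Phi_M(\mu_z)+cM$. Hence $\limsup c^{-2}\log J_c\le\max\Phi_M$. The functions $\Phi_M$ are continuous on the weakly compact set of probability measures and decrease to $\Phi$. Their maxima therefore decrease to $\max\Phi$.

*Lower bound.* If $\mu$ has a bounded density $f$, Jensen's inequality under $\mu^{\otimes c}$ gives
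$$\log(c!\,J_c)\ge c(c-1)\iint\ell\,d\mu\,d\mu+c^2\int\phi\,d\mu-c\log\|f\|_\infty .$$
So $\liminf c^{-2}\log J_c\ge\Phi(\mu)$.

For general $\mu$, let $\mu_\delta$ be the law of $(1-\delta)\xi+\delta\zeta$, where $\xi\sim\mu$ and $\zeta$ is independent and uniform on $[-1,1]$. It has a bounded density and converges weakly to $\mu$. Convexity and translation invariance give $I(\mu_\delta)\le I(\mu)-\log(1-\delta)$. Also, $\ell(x,y)-\log|x-y|$ extends continuously to the square when $g$ is $C^1$ with $g'>0$. Thus $\liminf_{\delta\to0}\Phi(\mu_\delta)\ge\Phi(\mu)$. ∎

### B.3 Proof of Lemma 3

Enlarging $d=d_c$, assume $d/c\to K$. Take $h$ orthonormal in $L^2[-1,1]$ and extend it to an orthonormal basis $\tilde h$ of $\mathcal P_d$. For $\tau>0$, set
$$G=\int\tilde h\tilde h^\top e^{\tau d\phi}\,dz\succeq \mathrm{Id}.$$
Its leading $c\times c$ minor equals $\mathbb E_{Q_h}e^{\tau d\sum_i\phi(z_i)}$. This minor is at most $\det G$, because the corresponding Schur complement is also $\succeq\mathrm{Id}$.

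By Andréief's identity, $\det G=\int_{S_d}\Delta^2e^{\tau d\sum\phi}\big/\int_{S_d}\Delta^2$. Lemma 2, with $g$ the identity, gives
$$d^{-2}\log\det G\to\max_\mu\Big\{\tau\int\phi\,d\mu-I(\mu)\Big\}.$$
On the compact set where $\int\phi\,d\mu\ge\int\phi\,d\omega+\epsilon/(2K)$, the function $I$ is bounded away from zero. For small fixed $\tau$, the maximum is therefore at most $\tau(\int\phi\,d\omega+\epsilon/(2K))$.

Markov's inequality now bounds the probability by $\exp(-\tau K\epsilon c^2/2+o(c^2))$, uniformly in $h$. For the last assertion, apply this to $\|\phi\|_\infty\pm\phi$. ∎

### B.4 Proof of Theorem 1

Let $e(z)=(1,z,\dots,z^{c-1})^\top$. Then $k_{\rm P}(z,z')=e(z)^\top\Lambda e(z')$ for a positive diagonal matrix $\Lambda$, and $h_{k_{\rm P}}=\mathbb E[De^\top]\Lambda e$. Since
$$\det\mathbb E[De^\top]=\int_{S_c}\Delta_g\Delta\,\Pi_p\,dz>0,$$
the kernel is identifiable and $[h_{k_{\rm P}}]$ is a positive multiple of $\Delta$. By (5), $\rho(h_{k_{\rm P}})=e^{O(c)}\cos(\Delta,\Delta_g)$.

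Lemma 2 gives
$$c^{-2}\log\langle\Delta,\Delta_g\rangle\to-\log2-\tfrac12\Gamma(g),\qquad c^{-2}\log\|\Delta\|^2\to-\log2 .$$
A change of variables gives $\|\Delta_g\|^2=e^{O(c)}\|\Delta\|^2$. Hence $c^{-2}\log\rho\to-\Gamma(g)/2$, and Lemma 1 yields the limit.

The minimum defining $\Gamma(g)$ is attained, by lower semicontinuity. It vanishes exactly when $g_*\omega=\omega$. An increasing bijection that preserves $\omega$ fixes each of its quantiles, so it is the identity.

Finally, let $g$ be $M$-Lipschitz and onto. Then $\mathrm{Leb}(g^{-1}A)\ge\mathrm{Leb}(A)/M$ for Borel $A\subset[-1,1]$, so $\|\Delta_g\|^2\ge M^{-c}\|\Delta\|^2$. Either $L_c(k_{\rm P})=\infty$, or $\rho\le e^{O(c)}\cos(\Delta,|\Delta_g|)$. The upper bound in Lemma 2 finishes the proof. ∎

### B.5 Proof of Theorem 2

*(i)* We may assume that $h$ is linearly independent. Since $\nu_g>K$ on an interval, there are a continuous $\phi\ge0$ and $\epsilon>0$ with
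$$\int\phi\circ g^{-1}\,d\omega=\int\phi\,\nu_g\,d\omega>K\int\phi\,d\omega+2\epsilon .$$
Let $G$ be the event $c^{-1}\sum_i\phi(z_i)>K\int\phi\,d\omega+\epsilon$. Lemma 3 gives $Q_h(G)\le e^{-\gamma_1c^2}$.

In the variables $u_i=g(z_i)$, the density of $Q_D$ is at most $e^{O(c)}\Delta(u)^2/\|\Delta\|^2$. The two-sided part of Lemma 3, applied to $\phi\circ g^{-1}$, gives $Q_D(G^{\mathsf c})\le e^{-\gamma_2c^2}$ for large $c$.

Apply Cauchy–Schwarz separately on $G$ and its complement:
$$\rho(h)\le e^{O(c)}\cos(|[h]|,\Delta_g)\le e^{O(c)}\Big(\sqrt{Q_h(G)}+\sqrt{Q_D(G^{\mathsf c})}\Big).$$
Lemma 1 proves the claim.

*(ii)* Let $u=a^\top D=q\circ g$, with $q\in\mathcal P_c$. For the inner product $\mathbb E[s\,uv]$, the squared norm of $u/s$ is $a^\top V_*^{-1}a$. The squared norm of its projection onto $\mathcal P_d$ is $a^\top V(h_{k_d^{\rm opt}})^{-1}a$. It therefore suffices to approximate $u/s$ from $\mathcal P_d$ with relative $L^2$ error $o(1)$, uniformly in $q$.

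Fix $\kappa(g)<K_1<K_2<K$. The ratio $(1-z^2)/(1-g(z)^2)$ is analytic and positive on $[-1,1]$, so $\nu_g$ is analytic there. Hence
$$\Theta(t)=\int_0^t\nu_g(\cos v)\,dv$$
is analytic on a strip $|\operatorname{Im}t|\le\eta$, on which we may assume $|\Theta'|\le K_1$. The identity $g(\cos t)=\cos\Theta(t)$ holds on $[0,\pi]$, and thus on the strip.

Bernstein's growth bound $|q(\cos\zeta)|\le e^{c|\operatorname{Im}\zeta|}\|q\|_\infty$ gives $|u(\cos t)|\le e^{K_1\eta c}\|q\|_\infty$ on the strip. Shifting the contour, the $j$th Chebyshev coefficient of $u$ has modulus at most $2e^{\eta(K_1c-j)}\|q\|_\infty$.

Expansion in Legendre polynomials gives $\|q\|_\infty\le c\|q\|_2\le Cc\|u\|_2$. Truncating the Chebyshev series of $u$ at degree $K_2c$ therefore leaves an error $o(1)\|u\|_2$. Multiply the truncation by a polynomial of degree at most $\sqrt c$ that approximates $1/s$ uniformly to within $o(1)$. For large $c$, the product lies in $\mathcal P_d$ and is the required approximation. ∎

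### B.6 Proof of Theorem 3

By Andréief's identity, any kernel satisfies
$$[h_k](z)=\int_{S_c}\det\big(k(z_i,w_j)\big)\,B(w)\,dw,\qquad B=\Delta_g\Pi_p>0. \tag{6}$$

*(i)* Write $A_z=\operatorname{diag}(z)$. The Harish-Chandra–Itzykson–Zuber formula [24] states that, for $t>0$,
$$\det\big(e^{tz_iw_j}\big)=C_{c,t}\,\Delta(z)\Delta(w)\int e^{t\operatorname{tr}(A_zUA_wU^*)}\,dU .$$
Here $C_{c,t}>0$ and $dU$ is Haar probability measure on the $c\times c$ unitary group. Taking $t=\sigma^{-2}$ gives
$$\det\big(k_\sigma(z_i,w_j)\big)=C_{c,t}\,\Delta(z)\Delta(w)\int e^{-\|A_z-UA_wU^*\|_F^2/2\sigma^2}\,dU .$$
The squared Frobenius norm lies in $[0,4c]$. By (6), $[h_{k_\sigma}]=\Delta\cdot W$, where $W>0$ and $\sup W\le e^{2c/\sigma^2}\inf W$.

By (5), $\rho(h_{k_\sigma})$ and $\rho(h_{k_{\rm P}})$ differ by a factor of at most $e^{2c/\sigma^2}$. Lemma 1 gives (i).

*(ii)* By (3), the hypothesis means $\sigma_c^{-2}=o(c)$. Combine (i) with Theorem 1.

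*(iii)* By (3), the stated condition is equivalent to $c\sigma_c^2\to0$.

Suppose first that $c\sigma_c^2\ge t>0$ along a subsequence. By (4), we can choose $g$ with $\Gamma(g)>4/t$. Part (i) and Theorem 1 then give exponential loss along that subsequence.

Conversely, suppose $c\sigma^2\to0$, where $\sigma=\sigma_c$. Rescale $k_\sigma$ to be the Brownian transition density at time $\sigma^2$, which does not change the SIF. By the Karlin–McGregor theorem [25], the determinant in (6) is then the transition density of $c$ independent Brownian motions killed at their first collision.

This density is symmetric and nonnegative, and it integrates to at most one. It therefore defines a contraction $\mathcal K$ on $L^2(S_c)$. By (5),
$$\rho(h_{k_\sigma})\ge e^{-O(c)}\cos(\mathcal KB,B)\ge e^{-O(c)}\frac{\langle B,\mathcal KB\rangle}{\|B\|^2}. \tag{7}$$

Let $\xi\in S_c$ maximize $\Delta$. Then $\|B\|^2\le e^{O(c)}\Delta(\xi)^2$. Fix $\eta\in(0,1)$ and put
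$$y_i=(1-\eta)\xi_i+\eta\Big(-1+\frac{2i-1}c\Big).$$
If $|u_i-y_i|\le\eta/c$ for all $i$, then $u_i\in[-1,1]$ and $u_j-u_i\ge(1-\eta)(\xi_j-\xi_i)$ for $i<j$.

Set $M=\max g'$ and $\delta=\eta/(2Mc)$. The cube of half-width $2\delta$ centered at $(g^{-1}(y_i))_i$ then lies in $S_c$. On this cube,
$$B\ge e^{-O(c)}(1-\eta)^{c^2/2}\Delta(\xi).$$

A Brownian motion $\beta$ started at zero stays in $(-\delta,\delta)$ until time $\sigma^2$ with probability at least $e^{-\pi^2\sigma^2/8\delta^2}$. This follows by stopping the martingale $e^{\pi^2t/8\delta^2}\cos(\pi\beta_t/2\delta)$ on exit.

Start the $c$ paths in the concentric cube of half-width $\delta$, and require each to stay within $\delta$ of its starting point. They remain in the larger cube and do not collide. Hence
$$\langle B,\mathcal KB\rangle\ge e^{-O(c)}(2\delta)^c\,(1-\eta)^{c^2}\Delta(\xi)^2\,e^{-c\pi^2\sigma^2/8\delta^2}.$$
Together with (7) and Lemma 1, this yields
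$$\frac1c\log L_c(k_\sigma)\le2\log\frac1{1-\eta}+\frac{\pi^2M^2c\sigma^2}{\eta^2}+o(1).$$
Let $c\to\infty$ and then $\eta\to0$. ∎

### B.7 Proof of Theorem 4

*Step 1: the polynomial bound.* The RKHS of the Laplacian kernel on $[-1,1]$ is the Sobolev space $H^1$, with an equivalent norm. Let $\mathcal T$ be its integral operator on $L^2(p)$, and let $u=q\circ g$ with $q\in\mathcal P_c$.

The $L^2$ Markov inequality $\|q'\|_2\le Cc^2\|q\|_2$ gives $\|u\|_{\mathcal H}\le Cc^2\|u\|$. By the reproducing property,
$$\|u\|^2=\langle u,\mathcal Tu\rangle_{\mathcal H}\le\|u\|_{\mathcal H}\,\langle u,\mathcal Tu\rangle^{1/2}.$$
Since $\mathcal T$ is also bounded and positive, we obtain
$$\langle u,\mathcal Tu\rangle\ge\frac{\|u\|^2}{Cc^4},\qquad \|\mathcal Tu\|^2\le C\langle u,\mathcal Tu\rangle. \tag{8}$$
These inequalities give $F\succeq V_*^{-1}/(Cc^4)$ and $\mathbb E[s\,h_kh_k^\top]\preceq CF$. Therefore $V(h_k)\preceq CF^{-1}\preceq C'c^4V_*$.

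*Step 2: reduction to a reference kernel.* Use $g(Z)$ as the instrument. This preserves Assumption 1 and the SIF, and we keep the symbols $p$ and $s$. Now $D(u)=(1,u,\dots,u^{c-1})^\top$ and
$$k(u,u')=a(u)a(u')\,m\big([-1,u\wedge u']\big),$$
where $a(u)=e^{-g^{-1}(u)/\sigma}$ and $m([-1,u])=e^{2g^{-1}(u)/\sigma}$.

We can write $m=b\,m_0$, where $b$ is positive and continuous and $m_0$ is Lebesgue measure plus an atom of mass $\beta>0$ at $-1$. Then
$$h_k(u)=a(u)\int_{[-1,u]}b(v)\int_v^1a(w)p(w)D(w)\,dw\;m_0(dv).$$
Let $h_0$ be the same expression with $a$, $b$ and $p$ replaced by $1$.

For $u,v\in S_c$, the determinant $\chi(v,u)=\det(\mathbf 1\{v_j\le u_i\})$ is the indicator of the interlacing condition
$$v_1\le u_1<v_2\le u_2<\dots<v_c\le u_c.$$
Two applications of Andréief's identity give
$$[h_k](u)=\Pi_a(u)\iint\chi(v,u)\chi(v,w)\,\Pi_b(v)\,\Pi_{ap}(w)\,\Delta(w)\,dw\;m_0^{\otimes c}(dv).$$

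Where the integrand is nonzero, $\sum_i|v_i-u_i|\le2$ and $\sum_i|w_i-u_i|\le4$. Approximating $\log b$ and $\log(ap)$ uniformly by Lipschitz functions shows that, uniformly on this set,
$$\Pi_b(v)\,\Pi_{ap}(w)=e^{o(c)}\,\Pi_{abp}(u).$$
The integrand is nonnegative, so $[h_0]\ge0$ and $[h_k]=e^{o(c)}[h_0]\,\Pi_{a^2bp}$ uniformly. By (5),
$$\rho(h_k)=e^{o(c)}\cos\big([h_0]\,e^{\sum\phi_1(u_i)},\ \Delta\,e^{\sum\phi_2(u_i)}\big) \tag{9}$$
for two fixed continuous functions $\phi_1,\phi_2$. Adding constants, we may assume that both have $\omega$-mean zero.

*Step 3: the reference kernel loses only two directions.* We have $h_0=\mathcal T_0D$, where $\mathcal T_0$ is the operator on $L^2[-1,1]$ with kernel $\beta+1+u\wedge u'$. Its RKHS is again $H^1$, so (8) holds for $\mathcal T_0$ on $\mathcal P_c$.

Differentiating twice shows that
$$\mathcal T_0\mathcal P_c=\{f\in\mathcal P_{c+2}:\ f'(1)=0,\ f(-1)=\beta f'(-1)\}.$$
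This space meets $\mathcal P_c$ in dimension at least $c-2$. So at most two principal angles between the two spaces are nonzero.

By (8), every $q\in\mathcal P_c$ satisfies $\langle q,\mathcal T_0q\rangle\ge\|q\|\|\mathcal T_0q\|/(Cc^2)$. Every principal cosine is therefore at least $1/(Cc^2)$, and
$$\cos([h_0],\Delta)\ge\frac1{C'c^4}. \tag{10}$$

*Step 4: removing the weights.* Put $A=[h_0]/\|[h_0]\|$ and $B=\Delta/\|\Delta\|$. Fix $\epsilon>0$, and let $G$ be the set where $|\sum_i\phi_j(u_i)|\le\epsilon c$ for $j=1,2$.

Both $h_0$ and $D$ have entries in $\mathcal P_{c+2}$. By Lemma 3, the complement of $G$ has mass at most $e^{-\gamma c^2}$ under both $A^2\,du$ and $B^2\,du$. Consequently,
$$\|Ae^{\sum\phi_1}\|^2,\ \|Be^{\sum\phi_2}\|^2\le e^{2\epsilon c}+e^{O(c)-\gamma c^2}.$$
Since $A,B\ge0$, inequality (10) gives
$$\big\langle Ae^{\sum\phi_1},Be^{\sum\phi_2}\big\rangle\ge e^{-2\epsilon c}\int_GAB\ge e^{-2\epsilon c}\Big(\frac1{C'c^4}-e^{-\gamma c^2}\Big).$$

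By (9), $\rho(h_k)\ge e^{-4\epsilon c-o(c)}$. Lemma 1 gives $\limsup L_c(k)\le e^{8\epsilon}$. Since $\epsilon$ is arbitrary and $L_c(k)\ge1$, we conclude that $L_c(k)\to1$. ∎
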